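# The Fisher Information Lost to Separate Quantization: A Sharp High-Resolution Law, with Application to Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Several terminals each observe one real coordinate of an i.i.d. sample and compress it separately. We determine how much Fisher information the best codes lose, to first order as all rates grow. The result holds for any number of terminals, for smooth positive densities satisfying tail conditions, and for smooth scores satisfying a separation condition. The block length is unrestricted, and the code may be tuned to the parameter.

For Gaussian random projections of two unit vectors with cosine similarity $\rho\in(-1,1)$, stored with $b$ bits per projection, the least inverse Fisher information per projection is
$$(1-\rho^2)^2\Big\{\frac1{1+\rho^2}+(2+o(1))\,4^{-b}\Big\},\qquad b\to\infty .$$
We also find the first-order optimum when one encoder must serve an interval of similarities $[\rho_0,\rho_1]\subset[0,1)$.

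## 1 Introduction

Random projections reduce each vector of a data set to $k$ numbers, and quantization reduces each number to $b$ bits. Li, Mitzenmacher and Slawski [1] judge such sketches by the Fisher information that two of them carry about the cosine similarity $\rho$. For scalar quantizers, they show that Lloyd–Max thresholds are optimal at $\rho=0$. They also show that the information grows like $(1-\rho)^{-3/2}$ as $\rho\to1$, compared with $(1-\rho)^{-2}$ without quantization. How much of the loss is forced by the bit budget, and how much is due to the way the bits are spent?

This is an instance of the multiterminal estimation problem of Zhang and Berger [2] and Han and Amari [3]. The difficulty is that the observations are dependent and all of them are compressed. The encoders may coordinate their codebooks, and the decoder need not reconstruct any data.

**Contributions.** We solve this problem to first order at high resolution, under assumptions (A1)–(A3) below. Theorem 1 gives an explicit formula for the least loss. Its converse covers arbitrary encoders, and shows that quantization errors at different terminals cannot be made to cancel to first order. Theorem 2 treats cosine similarity over an interval. Proposition 1 gives an explicit guarantee at finite rates.

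**Related work.** Han and Amari [3] give achievable variances for codes whose decoder recovers the quantized sequences, together with local statistics sent at zero rate. We also use such local statistics. Hadar et al. [4] study correlation estimation when the estimating party keeps its own data. Chen, Watanabe and Yu [5] solve the binary symmetric problem with one bit in total per terminal. Ordentlich and Polyanskiy [6] find the optimal error for inner products of independent Gaussian vectors. This settles our Gaussian problem at $\rho=0$, at every rate.

High-resolution theory is available for inference from a single quantizer [7], for reconstruction of separately encoded sources [8], and for scalar quantizers used to compute a function of each sample [9]. Ahlswede and Csiszár [10] show that computing a joint type with side information can require revealing the source. Our Lemma B.2 is a mean-square relative of that result and of [11]. Algebraic codes [12, 13] can avoid reconstruction for linear functions.

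Our codes use the savings from discarding order [14] and the possibility of aligning correlated databases [15, 16]. The converse uses a dyadic decomposition in the spirit of Li and El Gamal [17].

**Notation.** Logarithms are to base two, $H$ is entropy and $h$ is differential entropy. We write $[m]=\{1,\dots,m\}$, $R(A)=\sum_{i\in A}R_i$, and $-i$ for $[m]\setminus\{i\}$. For a random vector, $\operatorname{Var}$ is the trace of the covariance and $\operatorname{sd}=\sqrt{\operatorname{Var}}$. Boldface denotes a sequence over $t\in[k]$. Constants $C$ depend only on the model.

## 2 Separately compressed samples and their Fisher information

Let $m\ge2$, and let $\mathcal X$ be $\mathbb R$ or $[0,1]$. Fix a point of a regular parametric family on $\mathcal X^m$, with density $p$ and vector-valued score $s$. Let $X(1),\dots,X(k)$ be i.i.d. with density $p$.

A *code* $f$ with rates $R=(R_1,\dots,R_m)$ consists of messages $U_i=f_i(\mathbf X_i)$, where $U_i$ takes at most $2^{kR_i}$ values. Put $S=\sum_t s(X(t))$. The Fisher information matrix of $U=(U_1,\dots,U_m)$ is the covariance of $\mathbf E[S\mid U]$. The trace of the information lost per sample is therefore
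$$\Lambda(f)=\frac1k\,\mathbf E\,\big|S-\mathbf E[S\mid U]\big|^2 .$$
Let $\Lambda^*(R)$ be its infimum over all $k$ and all codes with rates $R$. Shared randomness does not help, since it averages the losses of deterministic codes.

We make three assumptions.

- **(A1)** $p$ is $C^1$, $\;p(x)+|\nabla p(x)|\le Ce^{-|x|/C}$, and $p(x)\ge e^{-C(1+|x|^2)}$.
- **(A2)** $s$ is $C^2$ with bounded second derivatives.
- **(A3)** There are $\kappa>0$ and a bounded interval $K\subset\mathcal X$ with integer endpoints such that, for all $\emptyset\ne A\subsetneq[m]$ and $x,x'\in\mathcal X^A$,
$$\operatorname{sd}_K\big(s(x,\cdot)-s(x',\cdot)\big)\ge\kappa|x-x'| .$$
Here $\operatorname{sd}_K$ refers to the uniform distribution on $K^{A^c}$.

On the cube, (A3) says that $x\mapsto s(x,\cdot)$, taken modulo constants, is injective with injective derivative. All three assumptions hold when a nonsingular Gram matrix of $m$ unit vectors is estimated from Gaussian projections (Section F).

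Define the sensitivities
$$\gamma_i(x)^2=\operatorname{Var}\big(\partial_i s(X)\mid X_i=x\big),\qquad \ell_i=\mathbf E\log\gamma_i(X_i),$$
and the polyhedron
$$\mathcal O=\big\{z\in\mathbb R^m:\ z(A)\ge h(X_A\mid X_{A^c})\ \text{ for all }\emptyset\neq A\subsetneq[m]\big\}.$$

**Theorem 1.** *Under (A1)–(A3), $\Lambda^*(R)/\Psi(R)\to1$ as $\min_iR_i\to\infty$, where*
$$\Psi(R)=\frac1{2\pi e}\,\min_{z\in\mathcal O}\ \sum_{i=1}^m 4^{\,z_i+\ell_i-R_i}.$$
*For $m=2$ the minimizer is $z=(h(X_1\mid X_2),\,h(X_2\mid X_1))$.*

The formula differs from its counterparts for reconstruction in two ways. First, $\gamma_i^2$ is a conditional variance rather than a conditional second moment, because each terminal can report the part of the total error that it can predict. Second, $\mathcal O$ has no constraint for $A=[m]$. It is the differential-entropy version of the omniscience region of Csiszár and Narayan [18].

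The proof never uses that $s$ is a score. Theorem 1 thus also gives the optimal mean squared error for computing any sum $\sum_t s(X(t))$ that satisfies the assumptions.

## 3 Implications for cosine similarity

Gaussian projections of two unit vectors are i.i.d. standard normal pairs with correlation $\rho$. Write $\sigma^2=1-\rho^2$. The score and the unquantized information are
$$s(x,y)=I_\infty\,xy-\frac{\rho(x^2+y^2)}{\sigma^4}+\frac\rho{\sigma^2},\qquad I_\infty=\frac{1+\rho^2}{\sigma^4}. \tag{1}$$
For a code with $R_1=R_2=b$, the inverse information per projection is
$$v_\rho(f)=\big(I_\infty-\Lambda(f)\big)^{-1}.$$
Here $\gamma_i=I_\infty\sigma$ and $h(X_1\mid X_2)=\frac12\log(2\pi e\sigma^2)$. For fixed $\rho\in(-1,1)$, Theorem 1 gives
$$\inf_f v_\rho(f)=I_\infty^{-1}+(2+o(1))\,\sigma^4\,4^{-b},\qquad b\to\infty. \tag{2}$$

For comparison, a decoder that recovers both quantized sequences faces the extra constraint $z_1+z_2\ge h(X_1,X_2)$. This multiplies the excess term in (2) by $1/\sigma$. Lattice coding of the difference or sum [13] corresponds to $z_i=h(X_1\mp X_2)$ and multiplies it by $2/(1+|\rho|)$. Both factors exceed one for $0<|\rho|<1$.

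The next result replaces tuning to a single $\rho$ by tuning to a range.

**Theorem 2.** *Fix $0\le\rho_0\le\rho_1<1$, and let $b\to\infty$.*

*(a) There are codes $f^{(b)}$ with $b$ bits per projection, using the same encoder for both vectors, such that uniformly in $\rho\in[\rho_0,\rho_1]$,*
$$v_\rho(f^{(b)})\le I_\infty(\rho)^{-1}+(2+o(1))(1-\rho^2)(1-\rho_0^2)\,4^{-b}.$$

*(b) Every family of codes with $b$ bits per projection and $v_{\rho_0}(f^{(b)})\to I_\infty(\rho_0)^{-1}$ satisfies the reverse inequality at each fixed $\rho\in[\rho_0,\rho_1]$.*

One encoder is therefore first-order optimal throughout the interval, and it can be applied to every vector in a data set.

**Proposition 1.** *Let $|\rho|<1$ and $4^b>1+\rho^2$, and put $\delta=(4^b-1-\rho^2)^{-1}$. Then*
$$\inf_f v_\rho(f)\le I_\infty^{-1}+\sigma^4(2\delta+\delta^2).$$

At every $\rho$, a code tuned to $\rho$ can thus retain more than 77% of the unquantized information with two bits per projection, and more than 93% with three. For a fixed scalar quantizer, the retained fraction tends to zero as $\rho\to1$ [1].

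## 4 Conclusion

Under (A1)–(A3), the high-resolution cost of separate compression is determined by conditional entropies and one sensitivity per terminal. We do not determine the exact optimum at a fixed rate when $\rho\ne0$. Our codes also need very large $k$, so they serve as a benchmark and are not yet a practical method.

# Proofs

## A Preparations

We use three published results.

- **Slepian–Wolf coding [19].** Finite i.i.d. sources $B_1,\dots,B_m$ can be encoded separately and recovered with exponentially small error probability if $R(A)>H(B_A\mid B_{A^c})$ for every nonempty $A\subset[m]$, including $A=[m]$.
- **Efron–Stein inequality [20].** If $\Theta$ is a function of independent variables and $\Theta_j$ does not depend on the $j$th, then $\operatorname{Var}\Theta\le\sum_j\mathbf E(\Theta-\Theta_j)^2$.
- **Good lattices [21].** There are lattices $\mathcal L_d\subset\mathbb R^d$ of covolume one such that the uniform distribution on the Voronoi cell has covariance $G_d\,\mathrm{Id}$, with $G_d\to1/(2\pi e)$.

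If probability measures satisfy $P\ge\lambda\mu$, then
$$\operatorname{Var}_P\ge\lambda\operatorname{Var}_\mu . \tag{3}$$
By (A1), all marginal densities are bounded and continuous and have finite entropy. Letting $x'\to x$ in (A3) gives $\operatorname{sd}_K(\partial_is(x,\cdot))\ge\kappa$. Hence $\gamma_i(x)\ge e^{-C(1+x^2)}$ by (3). Moreover, $\gamma_i$ is continuous and $\mathbf E\gamma_i^2<\infty$, so $\log\gamma_i(X_i)$ is integrable.

### A.1 Conditional independence

A dyadic cube has *level* $l$ if its side length is $2^{-l}$. Fix $L$, and let $J=J_1\times\dots\times J_m$ be the level-$L$ cube containing $X$.

**Lemma A.1.** *There is a random dyadic cube $W$ of level at least $L$, given which $X$ is uniform on $W$. For each level-$L$ cube $w$, we have $\mathbf P(W=w)=\operatorname{vol}(w)\inf_wp$. Moreover,*
$$\delta_L:=H(W\mid J)+\max_iI(X_i;W\mid J_i)\to0\quad\text{as }L\to\infty .$$

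*Proof.* On each level-$l$ cube, let $p_l$ equal the infimum of $p$ there. The identity $p=p_L+\sum_{l>L}(p_l-p_{l-1})$ writes $p$ as a mixture of uniform densities on cubes. Let $W$ be the mixture label.

By (A1), the level of $W$ exceeds $l\geq L$ with probability $\int(p-p_l)\le C2^{-l}$. So the excess level $N$ has mean tending to zero, and $H(W\mid J)\le H(N)+m\mathbf EN\to0$. Finally,
$$I(X_i;W\mid J_i)\le H(W\mid J)+I(X_i;X_{-i})-I(J_i;J_{-i})\to0. \qquad\square$$

**Lemma A.2.** *Suppose that, given a $\sigma$-field $\mathcal G$, the variables $Y(1),\dots,Y(k)$ are independent with laws $\mu_1,\dots,\mu_k$. Let $U$ and the functions $\psi_t$ be $\mathcal G$-measurable. Let $\Delta=\sum_t\psi_t(Y(t))-\varphi(U,\mathbf Y)$, with square-integrable terms, and put*
$$g_t(y)=\int\varphi\big(U,y_1,\dots,y_{t-1},y,Y(t+1),\dots,Y(k)\big)\prod_{j<t}\mu_j(dy_j).$$
*Then $\mathbf E|\Delta|^2\ge\sum_t\mathbf E\operatorname{Var}_{\mu_t}(\psi_t-g_t)$.*

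*Proof.* Starting from $\mathcal G$, reveal $Y(k),\dots,Y(1)$ in this order. The martingale increment of $\Delta$ at $Y(t)$ is $(\psi_t-g_t)(Y(t))$ minus its $\mu_t$-mean. The increments are orthogonal. $\square$

Note that $g_t$ is determined by $U$, the earlier laws $\mu_j$, and the later values $Y(j)$.

### A.2 Sums from unordered blocks

Let $V=(V_1,\dots,V_m)$ take finitely many values. Fix $r>0$ and put $M=\lfloor2^{Nr}\rfloor$. A *batch* consists of $M$ independent *blocks*, each containing $N$ i.i.d. copies of $V$. Let $B_i$ be the multiset of the $M$ blocks seen by terminal $i$.

For $T\subset[m]$, an index tuple $(j_i)_{i\in T}$ assembles a block $v_T$ by taking block $j_i$ from terminal $i$. Call the tuple and its block *typical* if
$$\big|-N^{-1}\log P(v_A)-H(V_A)\big|\le\epsilon\quad\text{for all }\emptyset\ne A\subset T.$$
By Hoeffding's inequality, a constant tuple is typical except with probability exponentially small in $N$.

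Equality of indices defines a partition $\mathcal P$ of $T$. There are at most $2^{N(H(V_T)+\epsilon)}$ typical blocks, and distinct parts of $\mathcal P$ are independent. The expected number of typical tuples with partition $\mathcal P$ is therefore at most
$$M^{|\mathcal P|}\,2^{-N\left(\sum_{A\in\mathcal P}H(V_A)-H(V_T)-(m+1)\epsilon\right)}. \tag{4}$$

**Lemma A.3.** *Suppose $(|\mathcal P|-1)r<\sum_{A\in\mathcal P}H(V_A)-H(V)$ for every partition of $[m]$ with at least two parts. For any function $w$, the sum of $w(V)$ over a batch can be estimated from $B_1,\dots,B_m$ with mean squared error $o(MN)$ as $N\to\infty$. The bound is uniform over compact sets of strictly positive distributions satisfying the hypothesis.*

*Proof.* We may assume that $w$ is scalar and $0\le w\le1$. The weight of a block is the sum of $w$ over it. Consider families of typical tuples in $[M]^m$ that use each block of each terminal at most once. Let $F$ be the largest total weight of such a family. It is a function of the multisets.

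Let $\Theta$ be $F$ minus the total weight of the true blocks. Define $F_j$ and $\Theta_j$ in the same way after deleting block $j$ at all terminals. At most $m$ tuples of a family use the index $j$. Thus $0\le F-F_j\le mN$ and $|\Theta-\Theta_j|\le mN$.

Call $j$ *good* if $(j,\dots,j)$ is typical and no other typical tuple contains $j$. In that case $F-F_j$ is the weight of block $j$, so $\Theta=\Theta_j$. For small $\epsilon$, the hypothesis and (4) show that the expected number of indices that are not good is $O(M2^{-aN})$ for some $a>0$.

The Efron–Stein inequality gives $\operatorname{Var}\Theta=O(MN^22^{-aN})$. The estimator $F-\mathbf E\Theta$ therefore has the required error. All constants are uniform on the stated compact sets. $\square$

**Lemma A.4.** *If $r\le\min_iH(V_i)$, then for nonempty $T$, as $N\to\infty$,*
$$\min_{\mathcal P}\sum_{A\in\mathcal P}\big(H(V_A)-r\big)-o(1)\le\frac{H(B_T)}{MN}\le H(V_T)-r+o(1),$$
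*where $\mathcal P$ ranges over the partitions of $T$.*

*Proof.* For the upper bound, describe the multiset of true $T$-blocks, which determines $B_T$. The atypical blocks cost $o(MN)$ bits in expectation. The typical ones come from a set of size $n_0\le2^{N(H(V_T)+\epsilon)}$. They cost at most $\log\binom{n_0+M}{M}\le M\log\big(e(1+n_0/M)\big)$ bits.

For the lower bound, $B_T$ determines the list of typical assembled blocks. A given true block lies in this list with probability $1-o(1)$. By (4) and Jensen's inequality, its entropy given $B_T$ is at most
$$N\Big(H(V_T)-\min_{\mathcal P}\sum_{A\in\mathcal P}(H(V_A)-r)+(m+1)\epsilon+o(1)\Big).$$
Sum over the $M$ blocks and subtract from $MN\,H(V_T)$. In both bounds, $\epsilon$ is arbitrary. $\square$

**Lemma A.5.** *Suppose $R(A)\ge H(V_A\mid V_{A^c})$ for all $\emptyset\ne A\subsetneq[m]$. For any $w$ and $\eta>0$, there are codes of arbitrarily large length $n$, with rates $R_i+3\eta$, from which $\sum_{t\le n}w(V(t))$ can be estimated with mean squared error at most $\eta n$.*

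*Proof.* Let $r_0=H(V)-R([m])$. If $r_0\le0$, use Slepian–Wolf coding. Otherwise assume without loss of generality that $\eta<r_0$, and take $r=r_0-\eta$.

The constraint for $A^c$ gives $R(A)\le H(V_A)-r_0$ for every nonempty $A$, with equality for $A=[m]$. Summing over a partition verifies the hypothesis of Lemma A.3. Since $R_i\ge0$, Lemma A.4 also applies and gives
$$\frac{H(B_T)}{MN}\ge R(T)-o(1),\qquad \frac{H(B_{[m]})}{MN}\le R([m])+\eta+o(1).$$
For large $N$, it follows that $H(B_A\mid B_{A^c})\le MN(R(A)+2\eta)$ for all nonempty $A$, including $[m]$.

Fix such an $N$. Apply Slepian–Wolf coding to the multisets of many independent batches, and add the centered estimates of Lemma A.3. Decoding failures contribute $O(n^2)$ times an exponentially small probability. $\square$

## B Proof of Theorem 1: lower bound

For a code $f$ and a level $L$, define
$$a_i=\frac1k\,h(\mathbf X_i\mid U_i,\mathbf J_i).$$
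This is the uncertainty left by the $i$th message once the coarse cells are known. We bound the loss and the rates in terms of the $a_i$.

**Lemma B.1.** *There are numbers $\epsilon_L\to0$, independent of the code, such that for large $L$,*
$$\Lambda(f)\ge\frac1{2\pi e}\sum_i4^{\,a_i+\ell_i-\epsilon_L}.$$

*Proof.* **Step 1: the errors add.** Attach the cube $W(t)$ of Lemma A.1 to each sample, independently over $t$. Put
$$\Delta=S-\mathbf E[S\mid U],\qquad\Delta_i=\mathbf E[\Delta\mid\mathbf X_i,\mathbf W]-\mathbf E[\Delta\mid\mathbf W].$$
Given $\mathbf W$, the sequences $\mathbf X_1,\dots,\mathbf X_m$ are independent. So the $\Delta_i$ are projections of $\Delta$ onto orthogonal subspaces, and
$$k\Lambda(f)\ge\sum_i\mathbf E|\Delta_i|^2. \tag{5}$$

Let $s_i(x,w)$ be the average of $s(x,\cdot)$ over the face $w_{-i}$. By the same independence,
$$\Delta_i=\sum_ts_i(X_i(t),W(t))-\varphi_i(U_i,\mathbf W)$$
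for some function $\varphi_i$. Apply Lemma A.2 with $\mathcal G=\sigma(\mathbf X_i)$ and $Y=W$. This gives
$$\mathbf E|\Delta_i|^2\ge\sum_tD_t,\qquad D_t=\mathbf E\,q(X_i(t),g_t), \tag{6}$$
where $q(x,g)=\operatorname{Var}\big(s_i(x,W)-g(W)\mid X_i=x\big)$. The function $g_t$ is determined by
$$T_t=\big(U_i,\ (X_i(j))_{j<t},\ (W(j))_{j>t}\big).$$

**Step 2: reduction to a scalar error.** Fix a level-$L$ interval $c$ with midpoint $x_c$. Let $\mu$ be a finitely supported distribution on level-$L$ cubes with $i$th side $c$. Call $(\lambda,\mu)$ *admissible* if
$$\mathbf P(W=\cdot\mid X_i=x)\ge\lambda\mu\quad\text{for all }x\in c.$$
Put $\dot s=\partial_xs_i(x_c,\cdot)$. When $\operatorname{sd}_\mu\dot s>0$, define
$$u=\frac{\dot s-\mathbf E_\mu\dot s}{\operatorname{sd}_\mu\dot s},\qquad \Phi_c(x)=\sqrt\lambda\;\mathbf E_\mu\langle u,s_i(x,\cdot)\rangle .$$
By (3), Cauchy–Schwarz and (A2), for all $x\in c$ and all $g$,
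$$q(x,g)\ge\big(\Phi_c(x)-\sqrt\lambda\,\mathbf E_\mu\langle u,g\rangle\big)^2,\qquad \Phi_c'(x)\ge\sqrt\lambda\,\big(\operatorname{sd}_\mu\dot s-C2^{-L}\big). \tag{7}$$
For each $c$, choose an admissible pair that brings the last expression within a factor $1-2^{-L}$ of its supremum. Denote the resulting value by $\gamma_{i,L}(x)$ for $x\in c$.

Write $p_{X_i}$ for the density of $X_i$. For the cubes in question,
$$\mathbf P(W=w\mid X_i=x)=\operatorname{vol}(w_{-i})\,\inf_wp\,/\,p_{X_i}(x).$$
We compare the chosen pair with two others.

- Take $\mu$ uniform on the cubes with face in $K^{m-1}$. By (A1), we can take $\lambda\ge e^{-C(1+x^2)}$, and $\operatorname{sd}_\mu\dot s\ge\kappa-C2^{-L}$. Hence $\log\gamma_{i,L}(x)\ge-C(1+x^2)$ for all large $L$, uniformly in $x$.
- Fix $x$ and an integer $B$. On cubes with face in $[-B,B]^{m-1}$, take $\lambda\mu(w)=\inf_{x'\in c}\mathbf P(W=w\mid X_i=x')$. As $L\to\infty$, convergence of Riemann sums gives
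$$\lambda\operatorname{Var}_\mu\dot s\to\min_a\mathbf E\Big[|\partial_is(X)-a|^2\,\mathbf 1\{X_{-i}\in[-B,B]^{m-1}\}\Bigm|X_i=x\Big].$$
Letting $B\to\infty$ shows that $\liminf_L\gamma_{i,L}(x)\ge\gamma_i(x)$.

Fatou's lemma now yields
$$\liminf_L\mathbf E\log\gamma_{i,L}(X_i)\ge\ell_i. \tag{8}$$

**Step 3: entropy.** Each $\Phi_c$ is strictly increasing. By (7), $\Phi_{J_i(t)}(X_i(t))$ can be predicted from $(T_t,J_i(t))$ with mean squared error at most $D_t$. A change of variables and the Gaussian maximum-entropy bound give
$$h(X_i(t)\mid T_t,J_i(t))\le\tfrac12\log(2\pi eD_t)-\mathbf E\log\gamma_{i,L}(X_i).$$
On the other hand, the chain rule gives
$$\sum_th(X_i(t)\mid T_t,J_i(t))\ge h(\mathbf X_i\mid U_i,\mathbf W)\ge k(a_i-\delta_L).$$
The last step uses $I(\mathbf X_i;\mathbf W\mid U_i,\mathbf J_i)\le I(\mathbf X_i;\mathbf W\mid\mathbf J_i)$, which holds because $U_i$ is a function of $\mathbf X_i$. Combining these bounds with Jensen's inequality, (5), (6) and (8) proves the lemma. $\square$

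**Lemma B.2.** *For every $\epsilon>0$ and every sufficiently large $L$, there is $\Lambda_0>0$ such that each code with $\Lambda(f)\le\Lambda_0$ satisfies*
$$\sum_{i\in A}(R_i+a_i)\ge h(X_A\mid X_{A^c})-\epsilon\qquad\text{for all }\emptyset\ne A\subsetneq[m].$$

*Proof.* Write $Z=X_A$ and $Y=X_{A^c}$. We show that $(U_A,\mathbf Y)$ nearly determines the coarse cells of $\mathbf Z$.

First modify $W$. Fix a small $\eta>0$. For a level-$L$ cube $c\subset\mathcal X^A$, put
$$\beta(c)=\eta\min_{c'}\mathbf P(W=c\times c'),$$
where $c'$ ranges over the level-$L$ cubes in $K^{A^c}$. When $W=c\times c'$ for such a $c'$, replace it by the box $c\times K^{A^c}$ with probability $\beta(c)/\mathbf P(W=c\times c')$. Call the result $W'$.

Every $c'$ contributes the same mass to the new box, so $X$ is still uniform on $W'$ given $W'$. A replacement has probability at most $\eta$. Hence $H(W'\mid J)\le\epsilon/2$ for small $\eta$ and large $L$. Given $Z=z$, a replacement has some probability $\lambda(z)>0$.

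Apply Lemma A.2 to $S-\mathbf E[S\mid U]$ with $\mathcal G=\sigma(\mathbf Z,\mathbf W')$, viewing $U_{A^c}$ as a function of $\mathbf Y$. Now $g_t$ is determined by
$$T_t=\big(U_A,\ (W'(j))_{j<t},\ (Y(j))_{j>t}\big).$$
Given $\mathbf Z$, this is independent of $W'(t)$. Keeping only the event of a replacement, we get
$$k\Lambda(f)\ge\sum_t\mathbf E\Big[\lambda(Z(t))\,\operatorname{sd}_K^2\big(s(Z(t),\cdot)-g_t\big)\Big].$$
Let $\hat Z(t)$ be a measurable minimizer of $z\mapsto\operatorname{sd}_K(s(z,\cdot)-g_t)$. It is a function of $T_t$. By (A3) and the triangle inequality,
$$\frac1k\sum_t\mathbf E\big[\lambda(Z(t))\,|Z(t)-\hat Z(t)|^2\big]\le4\Lambda(f)/\kappa^2 .$$

Choose $t$ uniformly. The law of $Z(t)$ is fixed and has a density, and $\lambda>0$. So $Z(t)$ and $\hat Z(t)$ lie in the same level-$L$ cube with probability tending to one as $\Lambda(f)\to0$, uniformly over codes. Since $H(J_A)<\infty$, we can merge all but finitely many cubes at an arbitrarily small cost in entropy. Fano's inequality then gives $\sum_tH(J_A(t)\mid T_t)\le k\epsilon/2$ when $\Lambda(f)$ is small. Therefore
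$$H(\mathbf W'\mid U_A,\mathbf Y)\le\sum_t\big[H(J_A(t)\mid T_t)+H(W'\mid J)\big]\le k\epsilon .$$

Since $W'$ determines $J_A$,
$$h(\mathbf Z\mid U_A,\mathbf Y)\le k\epsilon+h(\mathbf Z\mid U_A,\mathbf Y,\mathbf W')\le k\epsilon+k\sum_{i\in A}a_i .$$
Finally, $kR(A)\ge I(\mathbf Z;U_A\mid\mathbf Y)=k\,h(Z\mid Y)-h(\mathbf Z\mid U_A,\mathbf Y)$. $\square$

To conclude, fix $\epsilon$ and a large $L$ with $\epsilon_L\le\epsilon$. If $\Lambda(f)\le\Lambda_0$, then $(R_i+a_i+\epsilon)_i\in\mathcal O$ by Lemma B.2. Lemma B.1 then gives
$$\Lambda^*(R)\ge\min\{\Lambda_0,\ 4^{-2\epsilon}\Psi(R)\}.$$
Since $\Psi(R)\to0$ and $\epsilon$ is arbitrary, the lower bound follows.

## C Proof of Theorem 1: upper bound

Fix $\eta>0$, and choose $d$ with $2\pi eG_d\le1+\eta$. Let $F_i$ be an antiderivative of $\gamma_i$ clipped to $[1/B,B]$. Take $B$ so large that
$$\mathbf E[(\gamma_i/F_i')^2]\le1+\eta,\qquad\mathbf E\log F_i'\le\ell_i+\eta .$$
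If $\mathcal X=[0,1]$, extend $F_i$ linearly and extend $s$ with bounded second derivatives.

Let $z$ attain the minimum in $\Psi(R)$, and define step sizes by
$$\log\tau_i=z_i+\mathbf E\log F_i'-R_i+\eta .$$
Since $\Psi(R)\to0$, the vector $\tau$ tends to zero.

Split the samples into groups of $d$. In each group, terminal $i$ rounds $(F_i(X_i(t)))_{t\le d}$ to the nearest point $V_i$ of $\tau_i\mathcal L_d$. Write the input as $V_i+\tau_i\xi_i$, and put $\hat X_i(t)=F_i^{-1}(V_i(t))$.

**Error.** Let $\alpha_i(x)=\mathbf E[\partial_is(X)\mid X_i=x]$. Decompose the sum over a group as
$$\sum_ts(X(t))=\sum_ts(\hat X(t))+\sum_i\sum_t\frac{\alpha_i(X_i(t))}{F_i'(X_i(t))}\,\tau_i\xi_i(t)+\mathcal E . \tag{9}$$
The first term on the right is a function $w(V)$. The $i$th inner sum in the second term is known to terminal $i$. By Taylor's formula and dominated convergence,
$$\mathcal E=\sum_{i,t}\tau_i\xi_i(t)\,\zeta_i(X(t))+o(|\tau|)\ \text{ in }L^2,\qquad\zeta_i=\frac{\partial_is-\alpha_i}{F_i'} .$$

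The $\xi_i$ are bounded periodic functions of the transformed samples, with periods tending to zero. By the Riemann–Lebesgue lemma for periodic functions,
$$\mathbf E[\psi\,\chi(\xi)]\to\mathbf E\psi\cdot\mathbf E\chi(\xi^\circ) \tag{10}$$
for every integrable function $\psi$ of the samples and every bounded $\chi$. Here the $\xi_i^\circ$ are independent and uniform on the Voronoi cell.

In $\mathbf E|\mathcal E|^2$, cross terms between terminals vanish in the limit because $\mathbf E\xi_i^\circ=0$. Cross terms between samples vanish in the limit because $\mathbf E\zeta_i=0$. Thus
$$\frac1d\,\mathbf E|\mathcal E|^2=(1+o(1))\,G_d\sum_i\tau_i^2\,\mathbf E[(\gamma_i/F_i')^2]\le(1+o(1))(1+\eta)^24^{2\eta}\,\Psi(R). \tag{11}$$

**Rates.** For every nonempty $A$,
$$H(V_A)+d\sum_{i\in A}\log\tau_i\ \to\ d\Big(h(X_A)+\sum_{i\in A}\mathbf E\log F_i'\Big). \tag{12}$$
Indeed, the right side is the entropy of the transformed samples. The left side is the entropy after their density is averaged over lattice cells. Averaging cannot decrease entropy. The reverse inequality in the limit follows from convergence of second moments and lower semicontinuity of relative entropy with respect to a Gaussian.

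By (12) and $z\in\mathcal O$, for large rates and all nonempty proper $A$,
$$H(V_A\mid V_{A^c})\le d\sum_{i\in A}(R_i-\eta/2).$$

**The code.** Fix such rates. At each terminal, merge all lattice points outside a large ball into one symbol, and set $w=0$ when that symbol occurs. This makes the alphabets finite. The changes in the entropies, and in $w(V)$ in $L^2$, are arbitrarily small.

Lemma A.5 now conveys the sum of $w(V)$ over all groups at rates strictly below $R_i$, with arbitrarily small mean squared error per sample.

Each terminal also appends the total of its local terms in (9), centered, clipped to $[-k,k]$ in each coordinate, and rounded. This takes $O(\log k)$ bits. It adds mean squared error $o(k)$, because squares of normalized centered i.i.d. sums with finite variance are uniformly integrable.

The residuals $\mathcal E$ of different groups are independent, and the decoder can correct for their mean. Hence $\Lambda^*(R)\le\mathbf E|\mathcal E|^2/d$. Letting $\eta\to0$ in (11) completes the proof. $\square$

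## D Proof of Theorem 2

Write $\sigma_0^2=1-\rho_0^2$.

**Part (b).** The marginals are standard normal at every $\rho$, so the numbers $a_i$ of Section B do not depend on $\rho$. For large $L$ and then large $b$, Lemma B.2 at $\rho_0$ gives
$$a_i\ge\tfrac12\log(2\pi e\sigma_0^2)-b-\epsilon .$$
Lemma B.1 at $\rho$ then gives $\Lambda\ge(2-o(1))I_\infty^2\sigma^2\sigma_0^24^{-b}$. The claim follows from $v_\rho\ge I_\infty^{-1}+\Lambda/I_\infty^2$.

**Part (a).** Fix $\eta$ and $d$ as in Section C. Let $X,Y\in\mathbb R^d$ be a group of projections of the two vectors. Round both to $\tau\mathcal L_d$, where
$$\log\tau=\tfrac12\log(2\pi e\sigma_0^2)-b+\eta .$$
Writing $X=V_1+\tau\xi_1$ and $Y=V_2+\tau\xi_2$, we have
$$\langle X,Y\rangle=\langle V_1,V_2\rangle+\rho\tau\big(\langle\xi_1,X\rangle+\langle\xi_2,Y\rangle\big)+\mathcal E, \tag{13}$$
$$\mathcal E=\tau\langle\xi_1,Y-\rho X\rangle+\tau\langle\xi_2,X-\rho Y\rangle-\tau^2\langle\xi_1,\xi_2\rangle .$$
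By (10), $\mathbf E\mathcal E^2=(2+o(1))\,dG_d\sigma^2\tau^2$. The convergence is uniform in $\rho\in[\rho_0,\rho_1]$, since the relevant polynomial multiples of the densities form compact subsets of $L^1$.

Replace $V_i$ by $0$ when $|V_i|>1/\tau$. By the Gaussian tails, this changes $\langle V_1,V_2\rangle$ by $o(\tau)$ in $L^2$. By (12),
$$H(V_i)/d\le b-\eta-\log\sigma_0+o(1).$$
Lower semicontinuity of mutual information, applied along convergent sequences of $\rho$, gives $I(V_1;V_2)/d\ge-\log\sigma_0-o(1)$ uniformly on the interval.

Put $r=d(-\log\sigma_0-\eta/2)$. If $r\le0$, encode the $V_i$ directly. Otherwise form the multisets of Section A.2. Lemma A.3 recovers the sum of $\langle V_1,V_2\rangle$ with arbitrarily small error per sample, uniformly in $\rho$. By Lemma A.4, each multiset has entropy below $b$ bits per projection. Its law does not depend on $\rho$, so one fixed-length source code with exponentially small error probability serves both vectors and all $\rho$.

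Each encoder appends its totals of $|X|^2$ and $\langle\xi_1,X\rangle$, respectively $|Y|^2$ and $\langle\xi_2,Y\rangle$, as in Section C. These do not depend on $\rho$ either. The estimator of $S$ may depend on $\rho$, since it is used only to bound $\Lambda$. By (1) and (13),
$$\Lambda\le(2+o(1))(1+\eta)4^{\eta}\,I_\infty^2\sigma^2\sigma_0^2\,4^{-b}$$
uniformly on the interval. Letting $\eta\to0$ slowly with $b$ proves (a). $\square$

## E Proof of Proposition 1

Use (13) with independent subtractive dithers at the two terminals. Then $\xi_1,\xi_2$ are uniform on the Voronoi cell, and independent of each other and of $(X,Y)$. Put $D=G_d\tau^2$. We have $\mathbf E\mathcal E^2=d(2\sigma^2D+D^2)$, and $\mathcal E$ is uncorrelated with the score.

The reconstruction $V_i=(\text{lattice point})-(\text{dither})$ determines both of its terms. Hence the entropy of the first lattice point, given the second and both dithers, is
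$$h(V_1\mid V_2)-d\log\tau\le h(V_1-\rho V_2)-d\log\tau\le\frac d2\log\Big(2\pi eG_d\Big(\frac{\sigma^2}D+1+\rho^2\Big)\Big).$$
The same bound holds with the terminals exchanged. For $D>\sigma^2\delta$ and large $d$, it is less than $db$.

Combine many groups with independent dithers into one symbol. By the law of large numbers, we can fix the dithers so that four quantities per group are arbitrarily close to their averages: the two conditional entropies, the second moment of $\mathcal E$, and its covariance with the score.

Truncation, Lemma A.5 and the local sums then convey $\tilde S=S-I_\infty\sum\mathcal E$ with arbitrarily small mean squared error per sample. For any function $T$ of the messages, their Fisher information is at least $\operatorname{Cov}(S,T)^2/\operatorname{Var}T$. Taking $T$ to be the estimate of $\tilde S$ gives
$$\inf_fv_\rho(f)\le I_\infty^{-1}+2\sigma^2D+D^2 .$$
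Now let $D\downarrow\sigma^2\delta$. $\square$

## F The assumptions for Gram matrices

Let $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal and the off-diagonal entries are the parameters. With $\Omega=\Sigma^{-1}$, the score is
$$s_{ab}(x)=(\Omega x)_a(\Omega x)_b-\Omega_{ab},\qquad a<b.$$
Conditions (A1) and (A2) are immediate.

For (A3), take $K=[0,1]$ and put $u=x-x'$. Extend $u$ and $y\in\mathbb R^{A^c}$ by zeros. Up to a constant in $y$, the difference $s(x,y)-s(x',y)$ consists of the off-diagonal entries of
$$Q=\Omega(uy^\top+yu^\top)\Omega .$$
Its standard deviation over $y$ is a seminorm in $u$, so it suffices to show that it vanishes only at $u=0$.

If it vanishes, then $Q$ is diagonal for every $y$. The matrix $\Sigma Q\Sigma=uy^\top+yu^\top$ has zero diagonal, because $u$ and $y$ have disjoint supports. Hence $\operatorname{tr}(Q\Sigma Q\Sigma)=0$, which forces $Q=0$ and therefore $u=0$. $\square$
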